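# Time step restrictions of restarted GMRES for implicit Runge–Kutta integration of finite element approximations of linear diffusion equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solution of the stage equations of implicit Runge–Kutta (RK) methods by restarted GMRES is studied for linear finite element approximations of diffusion equations. All stages are solved for simultaneously, in the Euclidean inner product, with the same symmetric positive definite preconditioner for each stage. If the symmetric part of the RK matrix is indefinite, the estimates of Huang, Kamenski, and Lang require $\Delta t=\mathcal O(h^2)$. It is shown that this restriction cannot be removed if no power of the RK matrix has a semidefinite symmetric part. On fine quasi-uniform meshes, with a preconditioner spectrally equivalent to the mass matrix, GMRES($m$) then fails for an open set of initial guesses once $\Delta t/h^2$ exceeds a constant depending on $m$.

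For preconditioning with the mass matrix, and under further nondegeneracy conditions on the RK matrix, the dependence on $m$ is determined. The shortest restart length that gives convergence from every initial guess is of exact order $(\Delta t/h^2)^\rho$, where $\rho$ is an explicit function of the eigenvalues of the RK matrix. This holds for $h^2\le\Delta t\le h$ on fine quasi-uniform meshes containing a uniform patch with constant diffusion. The upper bound extends to arbitrary anisotropic meshes.

The conditions are verified for the Gauss method of order 6, the Radau IIA method of order 5, and the Lobatto IIIA method of order 4. For these, $\rho\approx0.308$, $\rho\approx0.302$, and $\rho=3/5$, respectively.

**Keywords:** finite element method, implicit Runge–Kutta method, restarted GMRES, stagnation, time step restriction

## 1. Introduction

Implicit time integration avoids the parabolic time step restriction only if the linear solver does not bring it back. We investigate this question for the implicit Runge–Kutta (RK) integration of the linear finite element (FE) approximation of

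$$
\partial_tu=\nabla\cdot(\mathbb D\nabla u)\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,\qquad u(\cdot,0)=u_0. \tag{1}
$$

Here $\Omega\subset\mathbb R^d$ is a bounded polyhedral domain, and $\mathbb D=\mathbb D(x)$ is symmetric, bounded, and uniformly positive definite.

Huang, Kamenski, and Lang [10] estimate the conditioning of the stage equations on general meshes. For the simultaneous solution of all stages they use the bound of Eisenstat et al. [3], which needs a positive definite symmetric part. If the symmetric part of the RK matrix $\Gamma$ is indefinite, their Theorem 5.1 imposes a condition that amounts to $\Delta t=\mathcal O(h^2)$. This affects three of the five methods in their Table 1. Whether the condition is needed for the convergence of the solver is not decided there.

It is reasonable to suspect that it is not, since the eigenvalues of the system matrix lie in the right half-plane for every $\Delta t$. Moreover, several convergence results allow an indefinite symmetric part. Grcar [8] observes that GMRES($m$) converges if some polynomial in the matrix, of degree $m$ and without constant term, has a definite symmetric part. Simoncini and Szyld [15] derive explicit conditions of low degree. Chen and Greif [1] treat fields of values that contain the origin, and Embree [5] changes the inner product.

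In the other direction, stagnation is studied in [4, 18], and Vecharynski and Langou [17] construct matrices with prescribed restarted convergence curves. These results concern general or specially constructed matrices. Work on RK systems, such as [6, 16], concentrates on the design and analysis of block preconditioners. We are not aware of an earlier lower bound on the restart length for these systems.

The objective of this work is to determine how far the restriction of [10] can be relaxed for restarted GMRES. The decisive property is that *every power* of $\Gamma$ has an indefinite symmetric part. Under this assumption, on quasi-uniform meshes, no fixed restart length removes the restriction for any of the preconditioners considered in [10] (Theorem 4.1). Indefiniteness for $\Gamma$ alone does not suffice (Example 6.3).

The main result concerns preconditioning with the mass matrix. Under further nondegeneracy conditions on $\Gamma$, we prove upper and lower bounds for the restart length that agree up to a constant factor on quasi-uniform meshes with a uniform patch (Theorems 5.1 and 5.2, Corollary 5.1). The resulting restriction is

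$$\Delta t\lesssim m^{1/\rho}h^2 .$$

The exponent $\rho$ is the smaller of two numbers. One is the corner exponent familiar from potential theory [2]. The other solves a transcendental equation involving a pair of eigenvalues of $\Gamma$. The second number is the relevant one for the Radau IIA method of order 5, where $1/\rho\approx3.316$.

All results refer to exact arithmetic, to the untransformed stage system in the Euclidean inner product, and to the worst initial guess. Remark 5.2 discusses these restrictions.

The paper is organized as follows. We describe the setting (Sect. 2) and collect preliminary results (Sect. 3). A fixed restart length is treated in Sect. 4 and the sharp bounds are proved in Sect. 5. Examples (Sect. 6) and conclusions (Sect. 7) follow.

## 2. Implicit RK integration and restarted GMRES

Let $M$ and $A$ be the linear FE mass and stiffness matrices of (1) on a simplicial mesh with $N_{vi}$ interior vertices. Let $\Gamma\in\mathbb R^{s\times s}$ be an RK matrix whose eigenvalues $\mu_1,\dots,\mu_s$ have nonnegative real parts. The stage equations have the nonsingular matrix $I_s\otimes M+\Delta t\,\Gamma\otimes A$. As in [10], a symmetric positive definite preconditioner $P$ is applied to each stage, which gives

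$$
\mathbb B=I_s\otimes\tilde M+\Delta t\,\Gamma\otimes\tilde A,\qquad \tilde M=P^{-\frac12}MP^{-\frac12},\quad \tilde A=P^{-\frac12}AP^{-\frac12}. \tag{2}
$$

For $P=M$ this becomes

$$
\mathbb B=I+\Gamma\otimes Z,\qquad Z=\Delta t\,M^{-\frac12}AM^{-\frac12}. \tag{3}
$$

One cycle of GMRES($m$) [14] replaces the residual $r$ by

$$
\Phi(r)=r-\sum_{k=1}^m c_k(r)\,\mathbb B^kr,\qquad \Phi(r)\perp\mathbb Br,\dots,\mathbb B^mr. \tag{4}
$$

We say that GMRES($m$) *converges* if the residuals tend to zero for every initial residual. It *fails* if there is a nonempty open set of initial residuals for which the residual norm never drops below half of its initial value. For any given right-hand side, such a set corresponds to an open set of initial guesses.

A real vector $r\neq0$ is *$n$-stagnating* if

$$r^T\mathbb B^kr=0,\qquad k=1,\dots,n.$$

Started from such a residual, GMRES makes no progress in its first $n$ steps.

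We write $\operatorname{sym}X=(X+X^T)/2$ and use the following assumptions.

- **(A1)** The eigenvalues of $\Gamma$ are simple and not all of the same modulus. The nonzero ones have positive real parts.
- **(A2)** A basis of eigenvectors of $\Gamma$ cannot be split into two nonempty, mutually orthogonal subsets.
- **(A3)** $\operatorname{sym}(\Gamma^k)$ has both a positive and a negative eigenvalue for every $k\ge1$.

Under (A1), put

$$
\theta=\max_{\mu_j\ne0}|\arg\mu_j|,\qquad \rho_1=\frac{\pi}{2(\pi-\theta)}\in[\tfrac12,1).
$$

For a nonreal $w$ with $|w|>1$, let $\rho(w)$ be the solution of

$$
|w|^x\cos(x\arg w)=1,\qquad 0<x<\frac{\pi}{2|\arg w|}. \tag{5}
$$

The logarithm of the left-hand side is strictly concave in $x$, vanishes at $0$ with positive slope, and tends to $-\infty$. Hence the solution exists and is unique, and the left-hand side exceeds $1$ exactly for $x<\rho(w)$. Set $\rho(w)=\infty$ for real $w>1$ and for $w=\infty$, and define

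$$
\rho_2=\max_{|\mu_k|>|\mu_j|}\rho(\mu_k/\mu_j),\qquad \rho=\min\{\rho_1,\rho_2\}. \tag{6}
$$

In particular, $\rho_2=\infty$ if $\Gamma$ is singular. Powers of complex numbers are principal values.

## 3. Preliminary results

Below, $c$ and $C$ are generic positive constants. They may depend on $\Gamma$, on the data in (1), and on the constants in the hypotheses, but not on $h$, $\Delta t$, or $m$. The notation $a\asymp b$ means $cb\le a\le Cb$.

**Lemma 3.1** (cf. [8, 15]). *Let $p$ be a real polynomial of degree at most $m$ with $p(0)=0$. If $\operatorname{sym}p(\mathbb B)$ is positive definite, then GMRES($m$) converges.*

*Proof.* For small $\tau>0$ we have $\|I-\tau p(\mathbb B)\|<1$, and $\|\Phi(r)\|\le\|(I-\tau p(\mathbb B))r\|$. ∎

An $m$-stagnating vector already rules out convergence. The following elementary observation shows that, at the cost of a factor 2, this is not confined to a null set.

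**Lemma 3.2.** *If there is a $2m$-stagnating vector, then GMRES($m$) fails.*

*Proof.* Let $r_*$ be such a vector of unit length. The vectors $\mathbb Br_*,\dots,\mathbb B^mr_*$ are linearly independent. Otherwise, multiplying a dependence relation by a power of $\mathbb B^{-1}$ would put $r_*$ in their span, to which it is orthogonal.

Let $g_l(r)=r^T\mathbb B^lr$ for $l=1,\dots,m$. Near $r_*$, the normal equations for (4) bound the coefficients $c_k(r)$ and $\|\Phi(r)-r\|$ by a constant times $\|g(r)\|$. The orthogonality in (4) gives

$$
g_l(\Phi(r))=-\sum_{k=1}^mc_k(r)\,\Phi(r)^T\mathbb B^{k+l}r .
$$

Each factor $\Phi(r)^T\mathbb B^{k+l}r$ tends to zero as $r\to r_*$. Thus $\|g(\Phi(r))\|\le\frac12\|g(r)\|$ in a small ball around $r_*$. The total displacement of the iterates is therefore bounded by a constant times $\|g(r_0)\|$. For $r_0$ close enough to $r_*$, they never leave the ball. ∎

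The next lemma shows that positivity ties together the values of a polynomial at different eigenvalues.

**Lemma 3.3.** *Assume (A1) and (A2). There is a constant $C_\Gamma$ such that every real polynomial $q$ with $\operatorname{sym}q(\Gamma)\ge0$ satisfies*

$$
\max_k|q(\mu_k)|\le C_\Gamma\operatorname{Re}q(\mu_j),\qquad j=1,\dots,s.
$$

*Proof.* Let $x_j$ be unit eigenvectors and $f_j=q(\mu_j)$. Then

$$x_j^*\operatorname{sym}q(\Gamma)\,x_k=\tfrac12(\bar f_j+f_k)\,x_j^*x_k .$$

Hence $\operatorname{Re}f_j\ge0$, and the Cauchy–Schwarz inequality gives

$$
|x_j^*x_k|\,|\bar f_j+f_k|\le2\sqrt{\operatorname{Re}f_j\operatorname{Re}f_k}.
$$

If $x_j^*x_k\neq0$, it follows that $\operatorname{Re}f_k\le C\operatorname{Re}f_j$, and then that $|\operatorname{Im}f_k-\operatorname{Im}f_j|\le C\operatorname{Re}f_j$. By (A2), any two indices are joined by a chain of such pairs, so both bounds hold for all $j,k$. Finally, $\sum_k\operatorname{Im}f_k=\operatorname{Im}\operatorname{tr}q(\Gamma)=0$. ∎

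We also need two facts on the eigenvalues $\lambda_{1,h}\le\lambda_{2,h}\le\dots$ of $M^{-1}A$.

**Lemma 3.4.** *On a quasi-uniform family of meshes of size $h$, we have $\lambda_{i,h}\asymp i^{2/d}$ for $1\le i\le N_{vi}$.*

*Proof.* The lower bound follows from the min–max principle and the Weyl bound for the continuous operator. For $i\le ch^{-d}$, the upper bound follows by testing with the interpolants of $i$ tent functions supported in well separated cubes of side length $\asymp i^{-1/d}$. For larger $i$ it follows from the inverse inequality $\lambda_{i,h}\le Ch^{-2}$. ∎

We say that a mesh family has a *uniform patch* if there is a fixed cube in $\Omega$ on which $\mathbb D$ is constant and each mesh coincides with the standard (Kuhn) triangulation of $h\mathbb Z^d$.

**Lemma 3.5.** *For a mesh family with a uniform patch and all small $h$,*

$$
\min_i|\lambda-\lambda_{i,h}|\le C(1+\sqrt\lambda),\qquad 0\le\lambda\le12\,\mathbb D_{11}h^{-2},
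$$

*where $\mathbb D_{11}$ is taken on the patch.*

*Proof.* On the patch, $A$ and $M$ are given by symmetric stencils $h^{d-2}a_e$ and $h^dm_e$, $e\in\{-1,0,1\}^d$. The basis functions of a grid hyperplane $n_1=\text{const}$ sum to a one-dimensional hat function. Therefore

$$
\sum_ea_e\mathrm e^{\mathrm ie_1\xi}=2\mathbb D_{11}(1-\cos\xi),\qquad\sum_em_e\mathrm e^{\mathrm ie_1\xi}=\tfrac13(2+\cos\xi).
$$

Choose $\xi\in[0,\pi]$ such that the quotient of these sums is $h^2\lambda$. Then $\xi\le Ch\sqrt\lambda$.

Let $u_n=\chi(hn)\mathrm e^{\mathrm in_1\xi}$, where $\chi\neq0$ is a fixed smooth function supported in the interior of the cube. With $c_e=a_e-h^2\lambda m_e$,

$$
((A-\lambda M)u)_n=h^{d-2}\mathrm e^{\mathrm in_1\xi}\sum_ec_e\mathrm e^{\mathrm ie_1\xi}\chi(hn+he).
$$

Expand $\chi$ about $hn$. The zeroth-order term of the sum vanishes by the choice of $\xi$. The first-order term is $\mathcal O(h\xi)$ because $c_e=c_{-e}$, and the remainder is $\mathcal O(h^2)$. So the entries are $\mathcal O(h^d(1+\sqrt\lambda))$ and vanish outside the patch.

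Since $M\ge\frac12M_D$, with $M_D$ the diagonal of $M$ [10, Lemma 3.1], we obtain $\|(A-\lambda M)u\|_{M^{-1}}\le C(1+\sqrt\lambda)\|u\|_M$. The claim follows from the spectral theorem. ∎

## 4. Time step restriction for a fixed restart length

**Lemma 4.1.** *Assume (A3) and let $n\ge1$. There is $\Lambda=\Lambda(\Gamma,n)>1$, and for each $\Theta\ge1$ there is $\varepsilon=\varepsilon(\Gamma,n,\Theta)>0$, with the following property. Let $S$ be symmetric with $\|S\|=1$ and with eigenvalues $a_1,\dots,a_n$ such that $a_1\ge1/\Theta$ and $a_{k+1}\ge\Lambda a_k$. Then $\Gamma\otimes S+X$ has an $n$-stagnating vector for every real $X$ with $\|X\|\le\varepsilon$.*

*Proof.* By (A3), there are $c_0>0$ and continuous paths of unit vectors $v_k\colon[-1,1]\to\mathbb R^s$ such that

$$\pm v_k(\pm1)^T\Gamma^kv_k(\pm1)\ge c_0,\qquad k=1,\dots,n .$$

Let $\varphi_k$ be orthonormal eigenvectors of $S$ for $a_k$. Put $t_1=1$, $t_{k+1}=t_k(a_k/a_{k+1})^{k+1/2}$, and

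$$
r(\tau)=\sum_{k=1}^n\sqrt{t_k}\,v_k(\tau_k)\otimes\varphi_k,\qquad\tau\in[-1,1]^n.
$$

With $w_{kl}=t_ka_k^l$ we have

$$
r^T(\Gamma\otimes S)^lr=\sum_kw_{kl}\,v_k^T\Gamma^lv_k,\qquad\frac{w_{k+1,l}}{w_{kl}}=\Big(\frac{a_{k+1}}{a_k}\Big)^{l-k-\frac12}.
$$

Hence $w_{kl}\le\Lambda^{-1/2}w_{ll}$ for $k\ne l$, and $w_{ll}\ge w_{1l}\ge\Theta^{-n}$.

For large $\Lambda$, the terms with $k\neq l$ add up to at most $c_0w_{ll}/3$ in modulus. Since $\|r\|^2\le n$, the perturbation $X$ contributes at most $c_0\Theta^{-n}/3$ for small $\varepsilon$. Thus $r^T(\Gamma\otimes S+X)^lr$ has the sign $\pm$ on the face $\tau_l=\pm1$. By the Poincaré–Miranda theorem [12], these $n$ functions have a common zero. ∎

**Theorem 4.1.** *Assume (A3) and let $m\ge1$.*

*(i) Let the mesh family be quasi-uniform, and let the ratio of the extreme eigenvalues of $P^{-1}M$ be uniformly bounded. Then there are $\nu_m,h_m>0$ such that GMRES($m$) fails whenever $h\le h_m$ and $\Delta t\ge\nu_mh^2$.*

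*(ii) Let $P=M$ and let $\Delta t>0$ be fixed. Take any sequence of meshes for which each $\lambda_{i,h}$ converges to the $i$-th eigenvalue of $-\nabla\cdot(\mathbb D\nabla)$. Then GMRES($m$) fails on all but finitely many of these meshes.*

*Proof.* Let $n=2m$. By Lemma 3.2 it suffices to find an $n$-stagnating vector.

(i) After multiplying $P$ by a scalar, the eigenvalues of $\tilde M$ are $\asymp1$ and the $i$-th eigenvalue of $\tilde A$ is $\asymp i^{2/d}$ (Lemma 3.4). Choose the indices $\lceil N_{vi}L^{k-n}\rceil$, $k=1,\dots,n$, with a large fixed $L$. For small $h$, the corresponding eigenvalues of $S=\tilde A/\|\tilde A\|$ satisfy the hypothesis of Lemma 4.1 with $\Theta$ independent of $h$. Moreover,

$$\frac{\mathbb B}{\Delta t\,\|\tilde A\|}=\Gamma\otimes S+X,\qquad\|X\|\le\frac{Ch^2}{\Delta t}.$$

(ii) Restrict (3) to the invariant subspace belonging to the eigenvalues $\lambda_{i_k,h}$ with $i_k=i_0L^k$, $k=1,\dots,n$. The continuous eigenvalues are $\asymp i^{2/d}$. Hence, for a large fixed $L$ and late meshes in the sequence, the numbers $a_k=\lambda_{i_k,h}/\lambda_{i_n,h}$ satisfy the hypothesis of Lemma 4.1 with $\Theta$ independent of $i_0$. Here $\|X\|=1/(\Delta t\,\lambda_{i_n,h})$, which is below $\varepsilon$ if $i_0$ is chosen large. ∎

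**Remark 4.1.** Part (i) covers all choices in [10], namely $P=I$, $M$, $M_D$, the lumped mass matrix, and the diagonal of $M+\Delta t\,A$. Part (ii) allows arbitrary anisotropy.

## 5. The sharp restart length

Throughout this section $P=M$, so that $\mathbb B$ is given by (3). It is orthogonally similar to the block diagonal matrix with blocks $I+z_i\Gamma$, where $z_i$ are the eigenvalues of $Z$.

### 5.1. Upper bound

For $0<\rho<1$ and $\ell\ge0$, consider the Mittag-Leffler function

$$E(\zeta)=\sum_{k\ge0}\frac{\zeta^k}{(k/\rho+\ell)!},$$

where $x!$ is defined through Euler's gamma function. We use its classical asymptotics [7, Ch. 4]. For fixed $\phi$ and $t\to\infty$,

$$
|E(t\mathrm e^{\mathrm i\phi})|=\mathcal O\big(1+\exp(t^\rho\cos\rho\phi)\big)\qquad\text{if }|\phi|\le\pi, \tag{7}
$$

$$
E(t\mathrm e^{\mathrm i\phi})\sim\rho\,\xi^{-\ell}\mathrm e^{\xi},\quad\xi=t^\rho\mathrm e^{\mathrm i\rho\phi},\qquad\text{if }|\phi|<\pi\text{ and }\rho|\phi|<\pi/2. \tag{8}
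$$

**Theorem 5.1.** *Assume (A1). There is a constant $C$ depending only on $\Gamma$ such that, on any mesh and for any $\Delta t$, GMRES($m$) converges if*

$$
m\ge C\big(1+\Delta t\,\lambda_{\max}(M^{-1}A)\big)^\rho .
$$

*Proof.* We first construct an entire function $H$, real on the real axis, such that

$$
\operatorname{sym}H(z\Gamma)\ge-CI\quad(z\ge0),\qquad H(-t)\to-\infty\quad(t\to\infty). \tag{9}
$$

If $\rho=\rho_1$, take $\ell=0$ and $H(\zeta)=-E(-\zeta)$. For $\mu_j\neq0$ we have $\pi/2\le\rho|\arg(-\mu_j)|\le\pi$. So $H(z\mu_j)$ is bounded by (7), and (9) follows.

Now let $\rho=\rho_2<\rho_1$. Then $\Gamma$ is nonsingular, and (6) implies

$$
\operatorname{Re}(\mu_k/\mu_j)^\rho\le1\quad(j\neq k),\qquad\text{with equality only if }|\mu_k|>|\mu_j|. \tag{10}
$$

Put $\phi_j=\pi-|\arg\mu_j|$ and $\chi_j=\max\{0,\cos\rho\phi_j\}$. If $\chi_j\chi_k>0$, then $\chi_j\chi_k<\cos\rho(\phi_j-\phi_k)$. Applying (10) to representatives in the closed upper half-plane gives $|\mu_k/\mu_j|^\rho\chi_j\chi_k<1$ for all $j,k$. We can therefore choose $\gamma>0$ with

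$$
|\mu_j|^{-\rho}\chi_j<\gamma^\rho\quad\text{and}\quad\gamma^\rho|\mu_j|^\rho\chi_j<1\qquad\text{for all }j. \tag{11}
$$

Define

$$H(\zeta)=\sum_{j=1}^sE(\zeta/\mu_j)-E(-\gamma\zeta).$$

By (7), (8), and the first inequality in (11), the last term dominates on the negative axis. Thus $H(-t)\to-\infty$.

At $\zeta=z\mu_k$, the term $j=k$ equals $E(z)>0$. The last term is $o(E(z))$ as $z\to\infty$, by the second inequality in (11). A term $j\ne k$ is $o(E(z))$ if (10) is strict. Otherwise, by (8), its modulus is asymptotic to $|\mu_k/\mu_j|^{-\rho\ell}E(z)$. For a sufficiently large $\ell$ we obtain

$$\limsup_{z\to\infty}\|H(z\Gamma)/E(z)-I\|<1,$$

which proves (9).

For small $\varepsilon>0$, the function $F=1+\varepsilon H$ satisfies $\operatorname{sym}F(z\Gamma)\ge\frac12I$ for all $z\ge0$, and it has a negative zero. After rescaling its argument by a positive factor, $F(-1)=0$. Its $k$-th Taylor coefficient is bounded by $C^{k+1}/(k/\rho)!$.

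Let $F_m$ be the Taylor polynomial of degree $m\ge C(1+\|Z\|)^\rho$. By Stirling's formula, $|F-F_m|$ is below any prescribed constant on the disk $|\zeta|\le1+\|Z\|\max_j|\mu_j|$ if $C$ is large. Hence $p(\zeta)=F_m(\zeta-1)-F_m(-1)$ satisfies $p(0)=0$ and $\operatorname{sym}p(I+z\Gamma)\ge\frac14I$ for $0\le z\le\|Z\|$. Lemma 3.1 completes the proof. ∎

Inserting the bound for $\lambda_{\max}(M^{-1}A)$ from [10, Lemma 3.9] turns this into a geometric condition on an arbitrary anisotropic mesh.

### 5.2. A growth estimate for polynomials

The lower bound rests on the fact that a polynomial which is positive in the sense of Lemma 3.1, and whose degree is small, cannot grow quickly near the origin. Because the FE spectrum is discrete, positivity is available only at sample points.

Fix $\beta$ with $0\le\beta<1-\rho$. A finite set of pairs $(y_i,v_i)$, with $y_i\ge0$ and unit vectors $v_i\in\mathbb R^s$, is called *$\delta$-dense up to $Y$* if for every $y\in[0,Y]$ and every unit vector $v$ there is an $i$ with

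$$|y_i-y|\le\delta(1+y)^\beta,\qquad\|v_i-v\|\le\delta .$$

**Lemma 5.1.** *Assume (A1), (A2), $\rho_1\neq\rho_2$, and $\max_j|\mu_j|=1$. There are $\delta_0,Y_0,C>0$, depending only on $\Gamma$ and $\beta$, with the following property. Let $Y\ge Y_0$ and $\delta\le\delta_0$. Let $q$ be a real polynomial of degree at most $Y^\rho$ such that $v_i^Tq(y_i\Gamma)v_i\ge0$ on a set that is $\delta$-dense up to $Y$. Then*

$$\max_{|\zeta|\le2}|q(\zeta)|\le C\max_{|\zeta|\le1}|q(\zeta)| .$$

*Proof.* If $\rho_2<\rho_1$, let $\sigma=\rho$. Otherwise fix a finite $\sigma\in(\rho_1,\rho_2)$. In both cases $\rho\le\sigma\le\rho_2$.

If $\Gamma$ is singular, let $\mu=0$ and $a=2$. Otherwise choose eigenvalues $\mu,\mu'$ for which $w=\mu'/\mu$ attains the maximum in (6). Then

$$
|w|>1,\qquad\sigma|\arg w|<\pi/2,\qquad\operatorname{Re}w^\sigma\ge1, \tag{12}
$$

and we fix $a\ge2$ with $C_\Gamma|w|^{1-a}\le\frac14$.

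Choose $C_1$ such that $C_14^{-\sigma}(x^\sigma-1)\ge2\ln(4x)$ for $x\ge2$. Define the weight

$$W(y)=y^a\exp\big(C_1Y^\rho(y/Y)^\sigma\big),$$

which extends holomorphically to $|\arg y|<\pi$. Since $\sigma\ge\rho$, for $\operatorname{Re}y>0$ and $\frac34\le|y|\le Y$ we have

$$
|\log W(y)|\le C|y|^\rho,\qquad|(\log W)'(y)|\le C|y|^{\rho-1}. \tag{13}
$$

Put $f(y)=\max_j|q(y\mu_j)|$ and

$$
Q=\max_{|\zeta|\le1}|q(\zeta)|,\qquad U=\max\Big\{Q,\ \sup_{y\ge1}\frac{f(y)}{W(y)}\Big\},\qquad J=\int_1^\infty\frac{f(y)}{W(y)}\,dy .
$$

We may assume $q\ne0$. The aim is to show $U\le CQ$.

*Step 1: large $y$.* We use a standard argument for weighted polynomials (cf. [11]). On $[0,Y/4]$ we have $f\le UW(Y/4)$. The extremal property of the Chebyshev polynomials gives

$$
f(y)\le UW(Y/4)\,(16y/Y)^{Y^\rho},\qquad y\ge Y/4. \tag{14}
$$

By the choice of $C_1$, it follows that $f(y)/W(y)\le U(16y/Y)^{-Y^\rho}$ for $y\ge Y/2$. Hence

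$$
\sup_{y\ge Y/2}\frac fW+\int_{Y/2}^\infty\frac fW\,dy\le\varepsilon_YU, \tag{15}
$$

where $\varepsilon_Y$ is independent of $q$ and tends to zero as $Y\to\infty$.

*Step 2: growth in the complex plane.* We claim that

$$
|q(\zeta)|\le U\exp\big(C(1+|\zeta|^\rho)\big),\qquad|\zeta|\le Y. \tag{16}
$$

Use the definition of $U$ for $y\le Y$, and (14) for $y\ge Y$. On the rays $\{y\mu_j:y\ge0\}$ this gives $\ln(|q(\zeta)|/U)\le\psi(|\zeta|)$, where

$$
\psi(t)=C(1+t^{\rho/2})+CY^\rho\min\{(t/Y)^\sigma,(t/Y)^{\rho/2}\}.
$$

The rays cut the plane into sectors of opening at most $\pi/\rho_1$. Mapping such a sector onto a half-plane shows that the boundary points of modulus greater than $t\ge|\zeta|$ have harmonic measure at most $\frac4\pi(|\zeta|/t)^{\rho_1}$ at $\zeta$.

The function $\ln|q|$ is subharmonic and of logarithmic growth, so it lies below the Poisson integral of its boundary values. With $r=|\zeta|$,

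$$
\ln\frac{|q(\zeta)|}U\le\psi(r)+Cr^{\rho_1}\int_r^\infty t^{-\rho_1}\,d\psi(t).
$$

For $r\le Y$, the right-hand side is bounded by

$$
C\Big(1+r^\rho+r^{\rho_1}Y^{\rho-\sigma}\int_r^Yt^{\sigma-\rho_1-1}dt+Y^\rho(r/Y)^{\rho_1}\Big).
$$

The third term is at most $Cr^\rho$, both for $\sigma=\rho<\rho_1$ and for $\rho=\rho_1<\sigma$. The last term is at most $r^\rho$. This proves (16).

*Step 3: derivatives.* Let $1\le y\le4Y/5$ and

$$F(\xi)=\frac{q\big(y(1+\xi/4)\mu_j\big)}{U\,W\big(y(1+\xi/4)\big)},\qquad|\xi|\le1 .$$

We have $|F|\le C$ on $[-1,1]$, and $|F|\le\exp(Cy^\rho)$ on the disk by (13) and (16). In each half-disk, the arc has harmonic measure at most $C|\xi|$ at $\xi$. The two-constants theorem [13] therefore gives $|F|\le C$ for $|\xi|\le y^{-\rho}/2$.

By (13), $|W|$ changes by a bounded factor on this smaller disk. Cauchy's estimate yields, for each fixed $k$,

$$
\Big|\frac{d^k}{dy^k}q(y\mu_j)\Big|\le C\,U\,W(y)\,y^{k(\rho-1)}. \tag{17}
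$$

*Step 4: from sample points to intervals.* Fix an integer $k$ with $k(1-\rho-\beta)\ge2$. Let $\eta\in(0,1)$ be a small constant; the constants $C$ in this step do not depend on it. Starting at $1$, cover $[1,Y/2]$ by consecutive intervals

$$\mathcal I=[y_{\mathcal I},y_{\mathcal I}+L],\qquad L=\eta\,y_{\mathcal I}^\beta .$$

For large $Y$ they lie in $[1,4Y/5]$. For small $\eta$, (13) shows that $W$ varies by a factor of at most 2 on each of them.

Let $\bar f_{\mathcal I}$ be the mean of $f$ over $\mathcal I$, and put $e_{\mathcal I}=\eta\,UW(y_{\mathcal I})y_{\mathcal I}^{-2}$. By (17), $L^k|d^kq(y\mu_j)/dy^k|\le Ce_{\mathcal I}$ on $\mathcal I$. Taylor's formula and the equivalence of norms on polynomials of degree less than $k$ give

$$
\max_{\mathcal I}f+L\max_{\mathcal I,\,j}\Big|\frac d{dy}q(y\mu_j)\Big|\le C(\bar f_{\mathcal I}+e_{\mathcal I}). \tag{18}
$$

Since $\bar f_{\mathcal I}\le2W(y_{\mathcal I})J/\eta$, this implies $f/W\le CJ/\eta+C\eta U$ on $\mathcal I$. We now fix $\eta$ so small that $C\eta\le\frac12$. Together with (15), for large $Y$,

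$$
U\le2Q+CJ/\eta. \tag{19}
$$

Let $\delta\le\eta/6$, $y\in\mathcal I$, and $\|v\|=1$. Apply the density condition at a point of $\mathcal I$ that is within $3\delta L/\eta$ of $y$ and at least that far from both endpoints. This gives a pair with $y_i\in\mathcal I$, $|y_i-y|\le6\delta L/\eta$, and $\|v_i-v\|\le\delta$. Since $\Gamma$ is diagonalizable, (18) and the positivity at this pair imply

$$
v^Tq(y\Gamma)v\ge-C(\delta/\eta)(\bar f_{\mathcal I}+e_{\mathcal I}).
$$

Lemma 3.3, applied to $\zeta\mapsto q(y\zeta)$ plus a constant, now gives

$$
f(y)\le C_\Gamma\operatorname{Re}q(y\mu)+C(\delta/\eta)(\bar f_{\mathcal I}+e_{\mathcal I}),\qquad y\in\mathcal I .
$$

Divide by $W$, integrate, and sum over the intervals. Using (15) for the tails,

$$
J\le C_\Gamma\Big|\int_1^\infty\frac{q(y\mu)}{W(y)}\,dy\Big|+C(\delta/\eta)(J+U)+C\varepsilon_YU. \tag{20}
$$

*Step 5: change of ray.* If $\mu=0$, the integral in (20) is at most $Q$ in modulus. Otherwise we deform its path into the segment $[1,w]$ followed by the ray $\{wy:y\ge1\}$. This is permitted by (12), since $1/W$ decays faster than any power in the sector between the two rays.

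On the segment we have $|y\mu|\le1$ and $|1/W|\le C$. On the ray, $q(wy\mu)=q(y\mu')$, and (12) gives

$$|W(wy)|\ge|w|^aW(y).$$

Consequently,

$$
C_\Gamma\Big|\int_1^\infty\frac{q(y\mu)}{W(y)}\,dy\Big|\le CQ+C_\Gamma|w|^{1-a}J\le CQ+\tfrac14J .
$$

Insert this bound and (19) into (20). For $\delta$ small and $Y$ large, all terms containing $J$ can be absorbed on the left. Thus $J\le CQ$, and $U\le CQ$ by (19). The lemma follows from (16). ∎

### 5.3. Lower bound

**Theorem 5.2.** *Assume (A1)–(A3) and $\rho_1\ne\rho_2$. Let $0\le\beta<1-\rho$ and $G>0$. There is $c=c(\Gamma,\beta,G)>0$ with the following property. Let $Z$ be symmetric and positive semidefinite, with eigenvalues $z_i$ satisfying*

$$
\min_i|z-z_i|\le G(1+z)^\beta,\qquad0\le z\le\kappa. \tag{21}
$$

*Then $I+\Gamma\otimes Z$ has an $n$-stagnating vector for every integer $1\le n\le c\kappa^\rho$.*

*Proof.* Rescaling $\Gamma$ and $Z$ by reciprocal factors, we may assume $\max_j|\mu_j|=1$.

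Suppose the statement is false. Then there is a sequence of triples $(Z,\kappa,n)$ satisfying (21), with $n/\kappa^\rho\to0$ and without an $n$-stagnating vector. Replacing $n$ by the larger number $\lceil(n\kappa^\rho)^{1/2}\rceil$, we may also assume $n\to\infty$. Put

$$Y=n^{1/\rho}\to\infty,\qquad R=\kappa/Y\to\infty,\qquad y_i=z_i/R .$$

By (21), every $y\in[0,Y]$ is within $GR^{\beta-1}(1+y)^\beta$ of some $y_i$.

For fixed $\delta$, cut $[0,Y]$ into intervals of length comparable to, and at most, $\delta(1+y)^\beta$. Since $R^{\beta-1}\to0$, each interval eventually contains more of the $y_i$ than there are points in a fixed $\delta$-net of the unit sphere. We can therefore assign one unit vector $v_i\in\mathbb R^s$ to each $y_i$ so that the pairs are $\delta$-dense up to $Y$. By a diagonal argument, this can be done with $\delta\to0$ along the sequence.

Let $\varphi_i$ be orthonormal eigenvectors of $Z$. For $r=\sum_i\sqrt{t_i}\,v_i\otimes\varphi_i$ with $t_i\ge0$,

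$$
r^T(I+\Gamma\otimes Z)^kr=\sum_it_i\,v_i^T(I+z_i\Gamma)^kv_i .
$$

As there is no $n$-stagnating vector, the origin is outside the convex hull of the points $\big(v_i^T(I+z_i\Gamma)^kv_i\big)_{k=1}^n\in\mathbb R^n$. A separating hyperplane gives a real polynomial $p$ of degree at most $n$ with

$$p(0)=0,\qquad v_i^Tp(I+z_i\Gamma)v_i>0\quad\text{for all }i .$$

Lemma 5.1 applies to $q(\zeta)=p(1+R\zeta)$. Normalize $\max_{|\zeta|\le1}|q|=1$. By the lemma and Montel's theorem, a subsequence converges locally uniformly in $|\zeta|<2$ to a holomorphic function $F\not\equiv0$ with real Taylor coefficients.

Since $q(-1/R)=0$, we have $F(0)=0$. Since $\delta\to0$, we have $\operatorname{sym}F(y\Gamma)\ge0$ for $0\le y\le1$. Write $F(\zeta)=\alpha\zeta^k+\mathcal O(\zeta^{k+1})$ with $\alpha\neq0$ and $k\ge1$. Letting $y\to0$ gives $\alpha\operatorname{sym}(\Gamma^k)\ge0$, which contradicts (A3). ∎

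**Corollary 5.1.** *Assume (A1)–(A3), $\rho_1\ne\rho_2$, and $P=M$. Let the mesh family be quasi-uniform with a uniform patch. For all small $h$ and $h^2\le\Delta t\le h$,*

$$
\text{GMRES}(m)\quad\begin{cases}\text{fails}&\text{if }1\le m\le c\,(\Delta t/h^2)^\rho,\\[2pt]\text{converges}&\text{if }m\ge C\,(\Delta t/h^2)^\rho.\end{cases}
$$

*If $\rho<\frac12$, the same holds for $h^2\le\Delta t\le1$.*

*Proof.* Convergence follows from Theorem 5.1 and Lemma 3.4. For the failure, take $\kappa=12\,\mathbb D_{11}\Delta t/h^2$. By Lemma 3.5,

$$\min_i|z-z_i|\le C\big(\Delta t+\sqrt{\Delta t\,z}\big),\qquad0\le z\le\kappa .$$

This is (21) with $\beta=0$ if $\Delta t\le h$, and with $\beta=\frac12$ if $\Delta t\le1$. Apply Theorem 5.2 with $n=2m$, and then Lemma 3.2. ∎

**Remark 5.1.** In the borderline case $\rho_1=\rho_2$, the proof of Lemma 5.1 applies with both $\rho$ and $\sigma$ replaced by the same smaller positive number. The lower bound then holds with every exponent below $\rho$.

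**Remark 5.2.** Three limitations should be noted.

- Theorem 5.1 guarantees convergence but gives no useful rate.
- The failing initial guesses form an open set, but we do not claim that it contains the zero initial guess.
- The obstruction depends on the inner product in the stage index. It does not affect the successive solution analysed in [10]. For Gauss and Radau IIA methods with weight vector $b$, algebraic stability [9] gives $\operatorname{diag}(b)\Gamma+\Gamma^T\operatorname{diag}(b)\ge bb^T$. Hence GMRES(1) converges for every $\Delta t$ if the stages are weighted by $b$. See [5] for this type of change in general.

## 6. Examples

We consider the five methods of [10, Table 1]; their coefficients can be found in [9, Sect. IV.5]. For the Gauss method of order 4 and the Radau IA method of order 3, $\operatorname{sym}\Gamma\ge0$, and GMRES(1) converges for all $\Delta t$. We verify (A1)–(A3) for the other three.

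**Example 6.1** (Gauss of order 6 and Radau IIA of order 5). The characteristic polynomials are

$$\mu^3-\tfrac12\mu^2+\tfrac1{10}\mu-\tfrac1{120}\qquad\text{and}\qquad\mu^3-\tfrac35\mu^2+\tfrac3{20}\mu-\tfrac1{60}.$$

Each has a positive root $\mu_1$ and a complex pair $\mu_2,\bar\mu_2$ with positive real part and smaller modulus. So (A1) holds.

For $v=(1,0,-1)^T/\sqrt2$, write

$$g_k=v^T\Gamma^kv=\alpha_1\mu_1^k+2\operatorname{Re}(\alpha_2\mu_2^k).$$

The values $g_0=1$, $g_1$, $g_2$ determine $\alpha_1$, $\alpha_2$, and all further $g_k$. They are listed in Table 1.

*Table 1. Data for Example 6.1 (rounded).*

| | Gauss, order 6 | Radau IIA, order 5 |
|---|---|---|
| $\mu_1$ | $0.21531$ | $0.27489$ |
| $\mu_2$ | $0.14234+0.13580\,\mathrm i$ | $0.16256+0.18495\,\mathrm i$ |
| $g_1,\ g_2$ | $0,\ -0.1$ | $-0.04612,\ -0.15312$ |
| $g_3,\ g_4$ | $-0.04167,\ -0.01083$ | $-0.06829,\ -0.01877$ |
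| $\alpha_1$ | $-2.579$ | $-1.655$ |
| $2\lvert\alpha_2\rvert$ | $3.595$ | $2.658$ |
| $2\lvert\alpha_2\rvert\,\lvert\mu_2/\mu_1\rvert^5$ | $2.289$ | $1.533$ |

The last row is smaller than $|\alpha_1|$, so $g_k<0$ for all $k\ge5$. Hence $g_k<0$ for all $k\ge1$, except that $g_1=0$ exactly for the Gauss method. In that case $(\Gamma+\Gamma^T)v\ne0$, so $\operatorname{sym}\Gamma$ is still indefinite. The eigenvector for $\mu_1$ gives a positive value for every $k$. This proves (A3).

Further, $\alpha_1=v^T\Pi v<0$, where $\Pi$ is the spectral projector for $\mu_1$. So $\Pi$ is not an orthogonal projector. The real eigenvector is therefore not orthogonal to the two conjugate ones, which gives (A2).

**Example 6.2** (Lobatto IIIA of order 4). The eigenvalues are $0$ and $\frac14\pm\frac{\sqrt3}{12}\mathrm i$. Thus (A1) holds, with $\theta=\pi/6$ and $\rho_2=\infty$. As in [10], the explicit first stage is kept in the system, so that

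$$
\Gamma=\begin{bmatrix}0&0\\g&\Gamma_0\end{bmatrix},\qquad g\neq0,\quad\det\Gamma_0\neq0 .
$$

The matrix $\operatorname{sym}(\Gamma^k)$ has a zero in position $(1,1)$, and the rest of its first column is $\Gamma_0^{k-1}g/2\neq0$. This gives (A3). The kernel of $\Gamma$ is not spanned by the first unit vector, so it is not orthogonal to the range. This gives (A2).

Table 2 lists the exponents obtained from (5) and (6). For the first two methods $\rho<\frac12$, so Corollary 5.1 covers the whole range $h^2\le\Delta t\le1$. For instance, with the Radau IIA method and a fixed time step, the restart length has to grow like $h^{-0.603}$.

*Table 2. Exponents (rounded) and the resulting restriction for $P=M$.*

| Method | $\rho_1$ | $\rho_2$ | Restriction |
|---|---|---|---|
| Gauss, order 6 | $0.660$ | $0.308$ | $\Delta t\lesssim m^{3.245}h^2$ |
| Radau IIA, order 5 | $0.685$ | $0.302$ | $\Delta t\lesssim m^{3.316}h^2$ |
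| Lobatto IIIA, order 4 | $3/5$ | $\infty$ | $\Delta t\lesssim m^{5/3}h^2$ |

**Example 6.3** (Radau IIA of order 3). This example shows that (A3) cannot be replaced by the indefiniteness of $\operatorname{sym}\Gamma$. Here

$$
6\Gamma=2I+X,\qquad X=\frac12\begin{bmatrix}1&-1\\9&-1\end{bmatrix},\qquad X^2=-2I .
$$

The eigenvalues of $\operatorname{sym}X$ are $\pm\sqrt{17}/2$. Thus $\operatorname{sym}\Gamma$ is indefinite, and the estimate of [10] requires $\Delta t=\mathcal O(h^2)$.

However, $(6\Gamma)^6=-184I-80X$ has a negative definite symmetric part, because $40\sqrt{17}<184$. For $p(\zeta)=1-(1-\zeta)^6$ we get

$$\operatorname{sym}p(I+z\Gamma)=I-z^6\operatorname{sym}(\Gamma^6)\ge I .$$

By Lemma 3.1, GMRES(6) with $P=M$ converges on every mesh and for every $\Delta t$.

## 7. Conclusions

For the simultaneous solution of the stage equations by restarted GMRES in the Euclidean inner product, the restriction $\Delta t=\mathcal O(h^2)$ of [10] is necessary on quasi-uniform meshes whenever all powers of the RK matrix have indefinite symmetric parts (Theorem 4.1). This includes all three methods for which the restriction arises in [10, Table 1]. A longer restart improves only the constant.

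With the mass matrix as preconditioner, and under the assumptions of Corollary 5.1, the best constant grows like $m^{1/\rho}$, with $\rho$ given by (5) and (6). The sufficient condition holds on arbitrary anisotropic meshes (Theorem 5.1).

Two questions are left open. The first is whether the same exponent holds for diagonal preconditioners combined with the consistent mass matrix. The second is whether (A2) and (A3) hold for all Gauss and Radau IIA methods with more than three stages.

## References

1. H. Chen, C. Greif, GMRES convergence analysis for nonsymmetric saddle-point systems when the field of values contains the origin, arXiv:2505.07156.
2. T. A. Driscoll, K.-C. Toh, L. N. Trefethen, From potential theory to matrix iterations in six steps, SIAM Rev. 40 (1998) 547–578.
3. S. C. Eisenstat, H. C. Elman, M. H. Schultz, Variational iterative methods for nonsymmetric systems of linear equations, SIAM J. Numer. Anal. 20 (1983) 345–357.
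4. M. Embree, The tortoise and the hare restart GMRES, SIAM Rev. 45 (2003) 259–266.
5. M. Embree, Extending Elman's bound for GMRES, arXiv:2312.15022.
6. M. J. Gander, M. Outrata, Spectral analysis of implicit $s$-stage block Runge–Kutta preconditioners, SIAM J. Sci. Comput. 46 (2024).
7. R. Gorenflo, A. A. Kilbas, F. Mainardi, S. V. Rogosin, Mittag-Leffler Functions, Related Topics and Applications, Springer, 2014.
8. J. F. Grcar, Operator coefficient methods for linear equations, Report SAND89-8691, Sandia National Laboratories, 1989.
9. E. Hairer, G. Wanner, Solving Ordinary Differential Equations II, 2nd ed., Springer, 1996.
10. W. Huang, L. Kamenski, J. Lang, Conditioning of implicit Runge–Kutta integration for finite element approximation of linear diffusion equations on anisotropic meshes, J. Comput. Appl. Math. (2019) 112497, arXiv:1703.06463.
11. H. N. Mhaskar, E. B. Saff, Where does the sup norm of a weighted polynomial live?, Constr. Approx. 1 (1985) 71–91.
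12. C. Miranda, Un'osservazione su un teorema di Brouwer, Boll. Un. Mat. Ital. (2) 3 (1940) 5–7.
13. T. Ransford, Potential Theory in the Complex Plane, Cambridge University Press, 1995.
14. Y. Saad, M. H. Schultz, GMRES: a generalized minimal residual algorithm for solving nonsymmetric linear systems, SIAM J. Sci. Stat. Comput. 7 (1986) 856–869.
15. V. Simoncini, D. B. Szyld, New conditions for non-stagnation of minimal residual methods, Numer. Math. 109 (2008) 477–487.
16. B. S. Southworth, O. A. Krzysik, W. Pazner, H. De Sterck, Fast solution of fully implicit Runge–Kutta and discontinuous Galerkin in time for numerical PDEs, Part I: the linear setting, arXiv:2101.00512.
17. E. Vecharynski, J. Langou, Any decreasing cycle-convergence curve is possible for restarted GMRES, arXiv:0907.3573.
18. I. Zavorin, D. P. O'Leary, H. Elman, Complete stagnation of GMRES, Linear Algebra Appl. 367 (2003) 165–183.
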